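# Counting Sample Uses: A Short Stability Proof of the Generalization Bound for Multiple Gossip Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD with multiple gossip steps (DSGD-MGS) averages the nodes' models several times between gradient steps. Li et al. (2025) bound its generalization error for smooth, bounded, non-convex losses. Their proof conditions on a burn-in time, solves a second-moment recursion, and imports a convergence theorem that requires the Polyak–Łojasiewicz (PL) condition. We give a short, self-contained proof that uses none of these steps.

1) *Method.* We bound the effect of each use of a sample deterministically, clip it at one, and sum.

2) *Strength.* We obtain their inequality with its printed constants throughout the parameter range that their argument presupposes, and beyond it. For all other parameters we obtain it after replacing one constant by another that depends only on the smoothness and the step-size constant. A counterexample shows that a replacement is necessary unless PL is assumed. If PL is assumed, the printed inequality always holds, because its left side is then zero.

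## 1 Introduction

In decentralized training, $m$ nodes with $n$ samples each learn a model by exchanging parameters with their neighbors. DSGD-MGS performs $Q$ exchanges after each of its $T$ gradient steps. The main result of Li et al. [1, Theorem 3] concerns its generalization error $\epsilon_{\rm gen}$ when the loss is $\beta$-smooth with values in $[0,1]$ and the $t$-th step size is at most $c/t$.

To state it, put $a=c\beta$ and $r=2a+2$. For $K>0$ and $G\ge0$ define

$$
\Phi(K,G)=\frac{r+1}{\big(n(r-1)\big)^{\frac r{r+1}}}\,(2GH)^{\frac1{r+1}}+\frac{r}{n(r-1)}\,(4\beta H)^{\frac1r},
\qquad H=\frac{Kc^2T^{2a}}{m}. \tag{1.1}
$$

This function is nondecreasing in both arguments. The theorem asserts that

$$
|\epsilon_{\rm gen}|\le\Phi\big(e\sqrt{2\beta},\,\bar G\big), \tag{1.2}
$$

where $\bar G$ is the mean squared sample gradient at the output. In [1], $\bar G$ is then replaced by $3(\sigma^2+\xi^2)$ plus nonnegative optimization terms, which are estimated under PL. Here $\sigma^2$ measures gradient noise and $\xi^2$ measures heterogeneity.

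We consider two questions.

> (1) Can the bound be proved without a burn-in time and without optimization theory?
>
> (2) Under which hypotheses does it hold exactly as printed?

For Question 1, the answer is yes. Once the sampled indices are fixed, the effect of replacing a sample is at most a sum over the times at which that sample is used. The loss is bounded, so each summand can be clipped at one. Summing over samples counts every gradient evaluation once. What remains is the integral $\int_0^\infty\min\{1,(\tau/t)^s\}\,dt=\frac{s}{s-1}\tau$.

For Question 2, the statement in [1] has two readings. It lists only smoothness, noise and heterogeneity assumptions, but it also invokes a theorem that assumes PL. With PL, we prove (1.2) for all parameters. **Without PL, (1.2) is false for some parameters**, so a constant has to be corrected.

Our contributions are as follows.

- **The printed inequality.** Without PL, we prove (1.2) whenever $\beta\big(1+\frac{T-1}{n}\big)^2\le2e^2$. This contains the nontrivial range presupposed by the proof in [1]. We may also replace $\bar G$ by $2(\sigma^2+\xi^2)$, so the optimization terms are unnecessary.
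- **All parameters.** We prove $|\epsilon_{\rm gen}|\le\Phi\big(\frac{e\beta}{m}(1+\frac1{2a})^2,\,0\big)$ without restriction. For fixed $c$ and $\beta$, this implies (1.2) up to a constant factor, with the first term deleted and a better power of $m$.
- **The role of the hypotheses.** We show that PL forces $\epsilon_{\rm gen}=0$ for bounded losses. Without PL, no function of $\beta$ alone can stand in place of $e\sqrt{2\beta}$.

## 2 Related Works

**Burn-in Arguments.** Hardt, Recht and Singer [2] obtained the rate $T^{a/(a+1)}/n$ for SGD. They condition on two coupled runs agreeing up to a time $t_0$, solve a recursion for the conditional expected distance, and optimize $t_0$. Le Bars et al. [3, Theorem 4.1] extended this to decentralized SGD with $L$-Lipschitz losses, obtaining the rate $T^{a/(a+1)}/(nm^{1/(a+1)})$.

Their proof, applied with $L=\sqrt\beta$ and mixing matrix $W^Q$, is the simplest earlier route we know to a bound of this kind. The rate in our Theorem 2(a) is therefore theirs. That route does not give the gradient-dependent bound (1.2). For this, [1] combines the burn-in argument with the $l_2$ stability of Lei and Ying [4] and a convergence theorem of Hashemi et al. [5]. We derive both kinds of bound from one estimate that involves no burn-in time.

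**Pathwise Arguments.** Unrolling the distance along a fixed schedule appears in Feldman and Vondrák [6]. Nikolakakis, Karbasi and Kalogerias [7] use the fact that averaging over the replaced sample counts each gradient evaluation once. Tracking a perturbation through powers of the mixing matrix comes from Richards and Rebeschini [8] and from [3]. Wang et al. [9] give recent pathwise bounds for decentralized SGD. In the non-convex case, the bounds of [7, 9] grow as $T^a$.

Our additional step is to clip each use of a sample before counting, which recovers the exponent $a/(a+1)$. Truncated distances have appeared in stability analysis before, for Langevin dynamics in [10]. Lemma 1(b) below adapts the smoothness and Young-inequality step of [4], adding the clipping and a leave-one-out control variate.

## 3 Background

This section fixes notation and relates the generalization error to a clipped form of stability.

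### 3.1 Stability and Generalization

The dataset $S$ consists of independent samples $Z_{ij}\sim\mathcal D_j$, with $1\le i\le n$, $1\le j\le m$ and $m\ge2$. Write $\ell_{ij}=\ell(\cdot\,;Z_{ij})$, a function on $\mathbb R^d$. The local, empirical and population risks are

$$
R_{S_j}=\frac1n\sum_i\ell_{ij},\qquad R_S=\frac1m\sum_jR_{S_j},\qquad R(\theta)=\mathbb E\,R_S(\theta).
$$

For an algorithm $A$ whose internal randomness is independent of the data, let

$$
\epsilon_{\rm gen}=\mathbb E\big[R(A(S))-R_S(A(S))\big].
$$

The second moment and the variance of the sample gradients at the output are

$$
\bar G=\frac1{mn}\sum_{i,j}\mathbb E\|\nabla\ell_{ij}(A(S))\|^2,\qquad
V=\frac1{mn}\sum_{i,j}\mathbb E\|\nabla(\ell_{ij}-R_S)(A(S))\|^2 .
$$

**Definition 1 (Clipped on-average stability).** Let $S^{(ij)}$ be $S$ with $Z_{ij}$ replaced by an independent copy $\tilde Z_{ij}$. Run $A$ on both datasets with the same internal randomness, and let $D_{ij}=\|A(S)-A(S^{(ij)})\|$. For $q\in\{1,2\}$ and $\lambda>0$, set

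$$
\Psi_q(\lambda)=\frac1{mn}\sum_{i,j}\mathbb E\min\{1,\lambda D_{ij}^q\}.
$$

**Lemma 1 (Generalization via clipped stability).** *Suppose every $\ell(\cdot\,;z)$ is $\beta$-smooth with values in $[0,1]$. Let $G_*=\min\{\bar G/2,\,2V\}$. Then*

(a) $|\epsilon_{\rm gen}|\le\Psi_1(\sqrt\beta)$;

(b) $|\epsilon_{\rm gen}|\le\dfrac{G_*}{2\gamma}+\Psi_2(\gamma+\beta)$ *for every $\gamma>0$.*

### 3.2 Decentralized SGD with Multiple Gossip Steps

All nodes start from a fixed point $\theta^0$. At time $t=1,\dots,T$, node $l$ draws an index $I_l^t$ uniformly from $\{1,\dots,n\}$, independently of everything else. It takes a gradient step, after which the nodes apply a gossip matrix $W$ a total of $Q$ times. With $P=W^Q$,

$$
\theta_k^{t}=\sum_{l=1}^mP_{kl}\Big(\theta_l^{t-1}-\eta_t\nabla\ell\big(\theta_l^{t-1};Z_{I_l^t\,l}\big)\Big),\qquad 0\le\eta_t\le\frac ct. \tag{3.1}
$$

The output is $A(S)=\theta_k^T$ for an arbitrary fixed node $k$. This is Algorithm 1 of [1], with steps numbered from one.

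## 4 Generalization Analysis

We list the assumptions, state the stability and generalization bounds, and compare them with [1]. All proofs are in **Appendix A**, and none relies on a cited result.

### 4.1 Definition and Assumptions

**Definition 2 (Gossip matrix).** The matrix $W\in\mathbb R^{m\times m}$ has nonnegative entries and rows that sum to one.

**Assumption 1** (Smooth bounded loss). For every $z$, the function $\ell(\cdot\,;z):\mathbb R^d\to[0,1]$ has a $\beta$-Lipschitz gradient.

**Assumption 2** (Gradient noise). Almost surely, $\frac1n\sum_i\|\nabla\ell_{ij}(\theta)-\nabla R_{S_j}(\theta)\|^2\le\sigma^2$ for all $j$ and $\theta$.

**Assumption 3** (Heterogeneity). Almost surely, $\frac1m\sum_j\|\nabla R_{S_j}(\theta)-\nabla R_S(\theta)\|^2\le\xi^2$ for all $\theta$.

**Remark 1.** These are hypotheses of [1, Theorem 3], where boundedness enters through [1, Lemma 2]. We do not need $W$ to be symmetric or to have a spectral gap.

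### 4.2 Generalization Error of DSGD-MGS

Let $\kappa=1+(T-1)/n$. This is the expected total number of uses of the sample that a given node draws at a given time.

**Theorem 1 (Clipped stability of DSGD-MGS).** *Under Assumption 1, for $q\in\{1,2\}$, $\lambda>0$ and $s=q(a+1)$,*

$$
\Psi_q(\lambda)\le\frac{s}{n(s-1)}\left(\frac{\lambda\,\kappa^{q-1}\,(2c\sqrt\beta\,T^a)^q}{m}\right)^{1/s}.
$$

Substituting this into the two parts of Lemma 1 gives the main result.

**Theorem 2 (Generalization error of DSGD-MGS).** *Under Assumption 1, the following hold for all $c,\beta,m,n,T,Q$ and $W$.*

(a) $\displaystyle|\epsilon_{\rm gen}|\le\frac{a+1}{an}\Big(\frac{2aT^a}{m}\Big)^{\frac1{a+1}}\le\Phi(K_1,0)$, *where* $\displaystyle K_1=\frac{e\beta}{m}\Big(1+\frac1{2a}\Big)^2$.

(b) $|\epsilon_{\rm gen}|\le\Phi(\kappa\beta,\,G_*)$. *Here $G_*\le\bar G/2$, and under Assumptions 2 and 3 also $G_*\le2(\sigma^2+\xi^2)$.*

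**Corollary 1 (Theorem 3 of [1] with its printed constants).** *Let Assumptions 1–3 hold, and let $G\ge\min\{\bar G,\,2(\sigma^2+\xi^2)\}$. Then $|\epsilon_{\rm gen}|\le\Phi(e\sqrt{2\beta},G)$ in each of the following cases.*

(i) $\beta\kappa^2\le2e^2$.

(ii) $m\ge\sqrt{\beta/2}\,\big(1+\frac1{2a}\big)^2$.

(iii) *The PL condition of [1] holds: for some $\mu>0$, almost surely,*

$$
\|\nabla R_S(\theta)\|^2\ge2\mu\big(R_S(\theta)-\inf R_S\big)\quad\text{for all }\theta\in\mathbb R^d.
$$

*In case (iii), $R_S$ is almost surely a constant function and $\epsilon_{\rm gen}=0$.*

**Remark 2 (The range of the original argument).** The stability proof in [1, Appendix B.2] uses two restrictions that are absent from the statement.

- It deduces $\|\nabla\ell\|^2\le\sqrt{2\beta}$ from $\|\nabla\ell\|^2\le2\beta$. This requires $\beta\le\frac12$.
- It takes $n/(T-t_0-1)>1$. This requires $T-1<n+t_0$.

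The final bound of [1] is at least $t_0/n$, so it is trivial unless $t_0<n$. The nontrivial range of that argument thus has $\beta\le\frac12$ and $\kappa<3$. It lies inside case (i), since $9/2<2e^2$.

**Remark 3 (The optimization terms).** Equation (4.3) of [1] estimates $\bar G$ by starting from $3\sigma^2+3\xi^2+6\beta\,\mathbb E R_S(A(S))$ and applying [5] to the last term. (Its $\delta^2$ is a misprint for $\xi^2$; see [1, Appendix B.4].) Corollary 1 allows every $G\ge2(\sigma^2+\xi^2)$. It therefore gives the bound with that expression inserted, and also the stronger bound in which the training-risk term, including all dependence on $Q$, is deleted.

**Remark 4 (Other outputs and sampling rules).** The results also hold for the network average $\frac1m\sum_k\theta_k^T$: average the weights $p_{tj}$ in (A.5) over $k$. The case $q=1$ never uses the law of the indices. Hence Theorem 2(a) holds for every data-independent sampling rule, including cyclic order and random reshuffling.

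## 5 A Counterexample

This section shows that the printed constant cannot be kept for all parameters under Assumptions 1–3 alone.

### 5.1 Setup

Fix $\beta>0$ and $T\ge1$, and let $\Lambda=\sum_{t\le T}1/t$. Take $d=1$ and $\theta^0=0$, let every $\mathcal D_j$ be uniform on $\{-1,1\}$, and set

$$
\ell(\theta;z)=\frac{1-z\sin(\sqrt{2\beta}\,\theta)}2,\qquad c=\frac1{2\beta\Lambda},\qquad\eta_t=\frac ct .
$$

Assumptions 1–3 hold with $\sigma^2=\xi^2=\beta$. Both $\bar G$ and its upper estimate $3\sigma^2+3\xi^2+6\beta\,\mathbb ER_S(A(S))$ are at most $12\beta$.

### 5.2 Failure of the Printed Constant

**Proposition 1.** *In this example, $\epsilon_{\rm gen}\ge\frac{3}{32mn}$ for all $\beta,T,m,n,Q$ and $W$.*

The proof is in **Appendix B**. In the example $a=1/(2\Lambda)$, so $2<r\le3$, $T^{2a}\le e$ and $\beta H\le eKa^2/\beta$. By (1.1),

$$
\Phi(K,12\beta)\to0\quad\text{whenever}\quad\frac{Ka^2}{\beta}=\frac{K}{4\beta\Lambda^2}\to0 .
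$$

Thus, for any fixed $m$ and $n$, inequality (1.2) fails in each of three limits:

1. $T=1$ and $\beta\to\infty$.
2. $\beta$ is fixed and $T\to\infty$. This also rules out every replacement of $e\sqrt{2\beta}$ by a function of $\beta$ alone.
3. $c=1$, $\beta=1/(2\Lambda)$ and $T\to\infty$. So the assumption $c\ge1$ made in [1, Appendix B.3] does not restore the inequality.

For fixed $m$ and $n$, any valid $K$ must be at least of order $\beta/a^2$ on this family. This is the order of $K_1$ in Theorem 2(a).

## 6 Conclusion

The generalization bound for DSGD-MGS follows from one deterministic recursion and one clipped sum. The same estimate gives both the rate of [3] and the gradient-dependent bound of [1], without a burn-in time or a convergence theorem.

**Limitation.** Outside the three cases of Corollary 1 we prove (1.2) only with a corrected constant. Section 5 shows that some correction is unavoidable, but we do not determine the exact set of parameters for which the printed constant is valid. Our bounds are uniform in $Q$, so they do not explain the benefit of additional gossip steps observed in the experiments of [1].

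# Appendix

## A Proof of the Generalization Bound

We start with two standard facts. A $\beta$-smooth function $f$ on $\mathbb R^d$ satisfies

$$
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\tfrac\beta2\|y-x\|^2. \tag{A.1}
$$

Taking $y=x\pm\nabla f(x)/\beta$ gives

$$
\|\nabla f(x)\|^2\le2\beta\min\{f(x)-\inf f,\ \sup f-f(x)\}. \tag{A.2}
$$

In particular, Assumption 1 implies $\|\nabla\ell\|\le\sqrt\beta$.

### A.1 Proof of Lemma 1

For a pair $(i,j)$, write $\theta=A(S)$ and $\theta'=A(S^{(ij)})$. Swapping $Z_{ij}$ and $\tilde Z_{ij}$ preserves the joint law and exchanges $\theta$ with $\theta'$. Hence $\mathbb E\,\ell_{ij}(\theta')=\mathbb E\,\ell(\theta;\tilde Z_{ij})$, and

$$
\epsilon_{\rm gen}=\frac1{mn}\sum_{i,j}\mathbb E\big[\ell_{ij}(\theta')-\ell_{ij}(\theta)\big]. \tag{A.3}
$$

**(a)** Each difference in (A.3) has absolute value at most $\min\{1,\sqrt\beta D_{ij}\}$.

**(b)** Let $\lambda=\gamma+\beta$ and $B=\{\lambda D_{ij}^2\le1\}$. Let $h$ be either zero or the average of the $mn-1$ sample losses other than $\ell_{ij}$. The swap fixes both $h$ and $B$, so

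$$
\mathbb E\big[\mathbf 1_B\,(h(\theta')-h(\theta))\big]=0.
$$

On the event $B$ we may therefore replace $\ell_{ij}$ in (A.3) by the $2\beta$-smooth function $f_{ij}=\ell_{ij}-h$. By (A.1) and Young's inequality,

$$
|f_{ij}(\theta')-f_{ij}(\theta)|\le\|\nabla f_{ij}(\theta)\|\,D_{ij}+\beta D_{ij}^2\le\frac{\|\nabla f_{ij}(\theta)\|^2}{4\gamma}+\lambda D_{ij}^2 .
$$

Off $B$ we use $|\ell_{ij}(\theta')-\ell_{ij}(\theta)|\le1$. Together these give

$$
|\epsilon_{\rm gen}|\le\frac1{4\gamma}\cdot\frac1{mn}\sum_{i,j}\mathbb E\|\nabla f_{ij}(\theta)\|^2+\Psi_2(\lambda).
$$

For $h=0$ the average on the right is $\bar G$. For the other choice, $f_{ij}=\frac{mn}{mn-1}(\ell_{ij}-R_S)$, so the average is at most $4V$. ∎

### A.2 Proof of Theorem 1

**Step 1: Unrolling.** Fix the data, the indices and a pair $(i,j)$. Let $v^t\in\mathbb R^m$ list the distances, node by node, between the runs on $S$ and $S^{(ij)}$ at time $t$.

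A gradient step on a common sample multiplies a distance by at most $1+a/t$. A step on the replaced sample increases it by at most $2c\sqrt\beta/t$. So $v^0=0$ and, coordinatewise,

$$
v^t\le P\Big[\Big(1+\frac at\Big)v^{t-1}+\frac{2c\sqrt\beta}{t}\,\mathbf 1\{I_j^t=i\}\,\mathbf e_j\Big], \tag{A.4}
$$

where $\mathbf e_j$ is the $j$-th basis vector. Since $P$ is nonnegative and $\prod_{t'=t+1}^T(1+a/t')\le(T/t)^a$, unrolling gives

$$
D_{ij}\le\sum_{t:\,I_j^t=i}u_t\,p_{tj},\qquad u_t=\frac{2c\sqrt\beta\,T^a}{t^{a+1}},\qquad p_{tj}=(P^{T-t+1})_{kj}. \tag{A.5}
$$

The weights satisfy $p_{tj}\ge0$ and $\sum_jp_{tj}=1$.

**Step 2: Clipping and counting.** Let $N_{tj}=\#\{t':I_j^{t'}=I_j^t\}$, so that $\mathbb EN_{tj}=\kappa$. Then

$$
D_{ij}^q\le\sum_{t:\,I_j^t=i}N_{tj}^{q-1}u_t^q\,p_{tj}.
$$

For $q=1$ this is (A.5). For $q=2$ it follows from Cauchy–Schwarz and $p_{tj}^2\le p_{tj}$, because each $N_{tj}$ in the sum equals the number of summands.

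The function $x\mapsto\min\{1,x\}$ is subadditive on $[0,\infty)$. For fixed $j$, each time $t$ belongs to exactly one $i$. Hence

$$
\sum_i\min\{1,\lambda D_{ij}^q\}\le\sum_{t=1}^T\min\big\{1,\ \lambda N_{tj}^{q-1}u_t^q\,p_{tj}\big\}.
$$

The same function is concave, so Jensen's inequality moves both the expectation and the average over $j$ inside the minimum. Define $\tau>0$ by $\tau^s=\lambda\kappa^{q-1}(2c\sqrt\beta\,T^a)^q/m$. We obtain

$$
\Psi_q(\lambda)\le\frac1n\sum_{t=1}^T\min\Big\{1,\frac{\lambda\kappa^{q-1}u_t^q}{m}\Big\}
\le\frac1n\int_0^\infty\min\Big\{1,\frac{\tau^s}{t^s}\Big\}\,dt=\frac{s\,\tau}{n(s-1)}.\qquad∎
$$

### A.3 Proof of Theorem 2

**(a)** The first inequality is Lemma 1(a) combined with Theorem 1 for $q=1$ and $\lambda=\sqrt\beta$. Its right side equals

$$
\frac{r}{n(r-1)}\left(\Big(1+\frac1{2a}\Big)^{r}\,\frac{4a^2T^{2a}}{m^2}\right)^{1/r}.
$$

This is at most $\Phi(K_1,0)$, because $(1+\frac1{2a})^{2a}\le e$.

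**(b)** Take $K=\kappa\beta$ in the definition of $H$, and let $M=n(r-1)$. Lemma 1(b), Theorem 1 for $q=2$, and subadditivity of $x^{1/r}$ give

$$
|\epsilon_{\rm gen}|\le\frac{G_*}{2\gamma}+\frac rM(4\gamma H)^{1/r}+\frac rM(4\beta H)^{1/r}.
$$

If $G_*=0$, let $\gamma\to0$. Otherwise choose $\gamma$ so that $G_*/(2\gamma)=(4\gamma H)^{1/r}/M$, and call this common value $x$. Then $x^{r+1}=2G_*H/M^r$. The first two terms sum to $(r+1)x$, which is the first term of $\Phi(\kappa\beta,G_*)$.

Finally, total variance is the sum of the within-node and between-node variances. So Assumptions 2 and 3 give $V\le\sigma^2+\xi^2$. ∎

### A.4 Proof of Corollary 1

Condition (i) says $\kappa\beta\le e\sqrt{2\beta}$, and condition (ii) says $K_1\le e\sqrt{2\beta}$. Both cases follow from Theorem 2 and the monotonicity of $\Phi$.

In case (iii), PL and (A.2) give

$$
\mu\big(R_S(\theta)-\inf R_S\big)\le\beta\big(\sup R_S-R_S(\theta)\big)\quad\text{for all }\theta.
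$$

Letting $R_S(\theta)\to\sup R_S$ shows that $R_S$ is constant in $\theta$. Then so is $R=\mathbb ER_S$, and $\epsilon_{\rm gen}=R(\theta^0)-\mathbb ER_S(\theta^0)=0$. ∎

## B Proof of Proposition 1

Use the coordinate $x=\sqrt{2\beta}\,\theta$, and put $\alpha_t=\beta\eta_t$, so that $\sum_t\alpha_t=\frac12$. A local step is $x\mapsto x+\alpha_tz\cos x$. Hence all iterates lie in $[-\frac12,\frac12]$, where $\cos x\ge b:=\cos\frac12$.

Fix a pair $(i,j)$, the indices, and all samples other than $Z_{ij}$. Let $w^t\in\mathbb R^m$ be the run with $Z_{ij}=1$ minus the run with $Z_{ij}=-1$. A step on a common sample multiplies a nonnegative difference by at least $1-\alpha_t$. A step on $Z_{ij}$ increases the difference by at least $2b\alpha_t$. By induction, $w^t\ge0$ and

$$
w^t\ge P\big[(1-\alpha_t)w^{t-1}+2b\alpha_t\,\mathbf 1\{I_j^t=i\}\,\mathbf e_j\big].
$$

Since $\prod_t(1-\alpha_t)\ge1-\sum_t\alpha_t=\frac12$, the two outputs $x_{ij}^{+}$ and $x_{ij}^{-}$ satisfy

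$$
\sin x_{ij}^+-\sin x_{ij}^-\ \ge\ b\,w_k^T\ \ge\ b^2\sum_{t:\,I_j^t=i}\alpha_t\,p_{tj}.
$$

The population risk is identically $\frac12$. Therefore

$$
\epsilon_{\rm gen}=\frac1{2mn}\sum_{i,j}\mathbb E\big[Z_{ij}\sin x_k^T\big]
=\frac1{4mn}\sum_{i,j}\mathbb E\big[\sin x_{ij}^+-\sin x_{ij}^-\big]
\ge\frac{b^2}{4mn}\sum_t\alpha_t\ge\frac3{32mn},
$$

where the last step uses $b^2=1-\sin^2\frac12\ge\frac34$. ∎
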